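# Sharp Sample Complexity of Robustness Transfer via Exact Mixup Distillation in Shallow Bias-Free ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a robust teacher on mixup examples is a cheap substitute for adversarial training. How many training points are needed before agreement on their mixups forces the student to be robust? We answer this, up to absolute constants, for bias-free one-hidden-layer ReLU students of width $w\le 2^d$ on $\mathbb R^d$. The teacher is a network of the same kind with width at most $w/2$, and the student must match it exactly on all mixups of $k$ points, where $2\le k\le d-1$.

First, suppose $w\ge 64/\epsilon^2$ and there are at most $c\,d(\log w)^{1/k}$ training points. We construct a matching student for which every nonzero input $x$ has an adversarial example within $\ell_\infty$ distance $\epsilon\|x\|_\infty$. Second, we show that this bound is optimal. With $C\,d(\log w)^{1/k}$ points, with high probability every matching student equals the teacher on all of $\mathbb R^d$. This holds for any data distribution that has a density and gives mass at least $1/3$ to each open halfspace through the origin. For ordinary pairwise mixup, the threshold is therefore $\Theta(d\sqrt{\log w})$.

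## 1 Introduction

Adversarial training produces robust networks, but it solves a maximization problem at every step. Awais et al. [1] proposed to avoid this cost by distilling an already robust teacher on mixup examples. Their method, MixACM, works well in experiments, including on small training sets.

Their theoretical support is Theorem 4.2 of [1]. For bias-free ReLU networks, it bounds the adversarial classification and distillation losses by their mixup counterparts. The proof follows [3] and replaces both sides by second-order Taylor expansions at the training points. Neither the sample size nor the width appears in the bound.

How far can such a guarantee be taken for the exact losses? We study the most favorable case, in which distillation succeeds perfectly and the student equals the teacher on every mixup example. If robustness can fail in this case, then no bound in terms of the mixup distillation loss can certify it.

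The answer depends on the width in an unusual way. A narrow ReLU network can vanish on any finite set of points without being zero, but it is much harder to vanish on segments. A unit that bends the function on a segment must be cancelled by another unit that bends at the same place. These cancellations can all be arranged at the price of one doubling of the width for every $\Theta(d^2)$ segments. We prove that, on generic data and for widths up to $2^d$, there is no cheaper arrangement.

Our contributions, for bias-free networks with one hidden layer, are as follows:

1. We give a lower bound for every data set. Let $n\le d(\log_2w)^{1/k}/20$ and $w\ge64/\epsilon^2$, and let the teacher have width at most $w/2$. Then some student of width $w$ matches it on all $k$-point mixups and has zero robust accuracy at relative radius $\epsilon$ (Theorem 4.1).
2. We prove a matching upper bound. If $2\le w\le2^d$, the sample is generic and surrounds the origin, and $n\ge8000\,d(\log_2w)^{1/k}$, then every matching student is the teacher (Theorem 4.2).
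3. We show that exact identification does not extend to two hidden layers, for any sample size (Proposition 4.4).

## 2 Related Work

**Robustness Transfer and Mixup.** Goldblum et al. [4] distill robust teachers on adversarial examples, and Lee and Chung [6] analyze why this can fail. Beyer et al. [5] treat distillation on mixup examples [2] as function matching. Theoretical work on mixup covers local regularization [3], dependence on the data [7], and linear classifiers [8]. These works do not determine when agreement on mixups identifies a network.

**Identifying Networks from Queries.** Sarangi et al. [9] show that $2q+1$ generic probes identify an analytic model with $q$ parameters, and that no finite probe set identifies all ReLU networks. Extraction algorithms [10, 11] locate the kinks of a fixed ReLU network along lines of their own choosing. Here the segments are dictated by the data, and the student may depend on them. The guarantee must therefore hold for all networks at once.

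**Discrete Tomography.** The closest mathematical results concern recovering $N$ points from their projections. Matoušek, Přívětivý and Škovroň [12] showed that $O(\log N\log\log N)$ generic directions suffice in the plane. Lester and Sørensen [13], building on lemmas of Hair and Sahai, obtained $O(d\log N\log\log N)$ in $\mathbb R^d$. A classical hypercube example shows that $\Omega(d\log N)$ directions are necessary [14, 12, 13].

Our construction combines that hypercube with a covering design. Our upper bound borrows from [12] the idea of specializing generic directions to a few repeated ones. However, the hypercube prevents any argument that counts single directions from going below $d\log w$. To reach $d(\log w)^{1/k}$ we must use all the overlapping $k$-tuples together. We must also handle the scale invariance of ReLU units, which makes the cancellation constraints nonlinear.

**Entropy Inequalities.** We use the discrete Hölder–Brascamp–Lieb theorem of Christ et al. [15]. We verify its hypothesis by a random-subset argument in the spirit of polymatroid base packing [16].

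## 3 Setup

Let $\sigma(t)=\max(t,0)$, and let $\mathcal F_w$ be the class of networks
$$f(x)=\sum_{r=1}^w c_r\,\sigma(u_r\cdot x),\qquad x\in\mathbb R^d .$$
This is the one-hidden-layer case of the class in Theorem 4.2 of [1]. The output is a logit, and its sign is the predicted label. Throughout, $2\le k\le d-1$.

**Mixup Distillation.** For a sample $x_1,\dots,x_n$, let $\mathcal M_k$ be the set of convex combinations of at most $k$ sample points. Ordinary mixup is the case $k=2$. A student $f$ *matches* a teacher $f^T$ if $f=f^T$ on $\mathcal M_k$. By continuity, this is equivalent to zero expected KL distillation loss over all $k$-tuples, whenever the law of the mixing weights has full support.

**Samples.** A sample is *generic* if its $nd$ coordinates are algebraically independent over $\mathbb Q$. It is *balanced* if every open halfspace through the origin contains at least $n/4$ of its points.

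## 4 Analysis: When Does Mixup Transfer Robustness?

We first give the lower bound and then show that it cannot be improved. Complete proofs are in the supplementary material.

### 4.1 Theoretical Analysis

**Failure of Transfer.** The first result makes no assumption on the position of the data.

**Theorem 4.1.** *Let $0<\epsilon\le1$ and $w\ge64/\epsilon^2$, and let $f^T$ have width at most $w/2$. Let $x_1,\dots,x_n$ be nonzero points with*
$$n\le \tfrac1{20}\,d\,(\log_2w)^{1/k}.$$
*For every distribution $P$ with a density and all $\eta,A>0$, there is $f\in\mathcal F_w$ such that:*

1. *$f=f^T$ on $\mathcal M_k$ and on a neighborhood of each $x_i$;*
2. *$P(f\ne f^T)\le\eta$;*
3. *for every $x\neq0$ there are $\delta_+,\delta_-$ with $\|\delta_\pm\|_\infty\le\epsilon\|x\|_\infty$ and $\pm f(x+\delta_\pm)\ge A\|x\|_\infty$.*

This student has the same mixup losses as its teacher. It also has the same values and gradients at the training points, so Theorem 4.2 of [1] assigns it the same radius. Yet its adversarial logistic loss grows without bound with $A$. For the exact losses, a bound of that form at a positive radius therefore needs a further restriction, for instance on the width.

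**Exact Transfer.** A constant factor more data removes every such student.

**Theorem 4.2.** *Let $2\le w\le2^d$, and let the sample be generic and balanced, with*
$$n\ge8000\,d\,(\log_2w)^{1/k}.$$
*If $f,f^T\in\mathcal F_w$ agree on $\mathcal M_k$, then they agree on $\mathbb R^d$.*

**Corollary 4.3.** *There are absolute constants $c,C>0$ with the following property. Let the sample be drawn i.i.d. from a distribution that has a density and gives mass at least $1/3$ to every open halfspace through the origin. Let $0<\epsilon\le 1$ and $64/\epsilon^2\le w\le2^d$, and let the teacher have width at most $w/2$.*

- *If $n\le c\,d(\log w)^{1/k}$, then almost surely some matching student in $\mathcal F_w$ has zero robust accuracy at radius $\epsilon\|x\|_\infty$.*
- *If $n\ge C\,d(\log w)^{1/k}$, then with probability at least $1-2e^{-cn}$ every matching student in $\mathcal F_w$ equals the teacher.*

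Every symmetric distribution with a density qualifies. The constants do not depend on $k$. Pairwise mixup thus needs $\Theta(d\sqrt{\log w})$ points, while mixing $k\ge\log\log w$ points at a time reduces the requirement to $\Theta(d)$.

### 4.2 Considerations on Scope

The restriction to one hidden layer in Theorem 4.2 is necessary.

**Proposition 4.4.** *For every finite sample, some nonzero bias-free ReLU network with two hidden layers, of widths $2k+2$ and $1$, vanishes on $\mathcal M_k$.*

Biases also prevent identification, since a biased unit can be inactive on the whole convex hull of the sample.

Our results concern exact matching of outputs with unrestricted weights. The student in Theorem 4.1 may have large weights, and we do not claim that gradient descent finds it. We do not analyze the channel-map loss of [1].

## 5 Conclusion

We determined how much data exact mixup distillation needs to guarantee robustness transfer. For bias-free one-hidden-layer ReLU networks of width $w\le2^d$, under the assumptions of Corollary 4.3, the threshold is $\Theta(d(\log w)^{1/k})$. Below it a matching student can be non-robust everywhere, and above it the student is the teacher. Widths above $2^d$, and approximate matching under norm constraints, are not settled here.

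---

# Supplementary Material

## A Theoretical Results

We first construct the non-robust student. We then prove an entropy inequality for generic projections and use it to prove Theorem 4.2. Entropies are in nats, and $\mathrm{MI}$ denotes mutual information.

### A.1 Proof of Theorem 4.1

**Covering the mixup set.** If $n<d$, one hyperplane through the origin contains $\mathcal M_k$. Otherwise, split the sample into $g=\lceil n/q\rceil$ groups of at most $q=\lfloor(d-1)/k\rfloor$ points. Since $q\ge(d-1)/(2k)$, we have $g/k\le3.5\,n/d$.

Any $k$ groups contain at most $d-1$ points, so they lie in a hyperplane through the origin. The number of hyperplanes needed to cover $\mathcal M_k$ is thus at most
$$\binom gk\le(eg/k)^k\le(10n/d)^k\le\tfrac14\log_2w .$$
In both cases, repeating a normal if necessary, we get nonzero $v_1,\dots,v_\mu$ with
$$\mathcal M_k\subset\bigcup_sv_s^\perp,\qquad \mu\ge3,\qquad 2^\mu\le\max(8,w^{1/4})\le\sqrt w .$$

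**Hyperplanes close to every input.** Put $\nu=\lceil3/\epsilon\rceil\le\sqrt w/2$. Take normals $a_1,\dots,a_\nu$ in the plane of the first two coordinates, at angles $\pi/\nu$ apart. Every $x$ with $\|x\|_\infty=1$ is within distance $\sqrt2\pi/(2\nu)<\epsilon$ of some $a_\ell^\perp$.

By compactness, this property survives a small perturbation of the normals. So we may assume that $a_\ell\cdot x_i\ne0$ for all $\ell,i$, and that no $a_\ell$ is parallel to another or to any $v_s$.

**The student.** For $\tau>0$ define
$$G_\ell(x)=\sum_{S\subset[\mu]}(-1)^{\mu-|S|}\,\sigma\Big(a_\ell\cdot x+\tau\sum_{s\in S}v_s\cdot x\Big),\qquad G=\sum_{\ell=1}^\nu G_\ell .$$
The network $G$ has $\nu2^\mu\le w/2$ units. The student will be $f=f^T+A'G$.

The function $G_\ell$ is the $\mu$-fold finite difference of $\sigma$ with steps $\tau v_s\cdot x$. It vanishes when a step is zero, so $G=0$ on $\mathcal M_k$. It also vanishes when $|a_\ell\cdot x|>\tau\sum_s|v_s\cdot x|$, because $\sigma$ is then linear on the relevant interval. As $\tau\to0$, the remaining closed set decreases to $a_\ell^\perp$. This gives statements 1 and 2 for small $\tau$.

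**Both signs near every input.** Call $\xi$ *good* if it lies on exactly one $a_\ell^\perp$ and on no $v_s^\perp$. Good points are dense in $\bigcup_\ell a_\ell^\perp$. By compactness, for some $\epsilon'<\epsilon$, the $\ell_\infty$ balls of radius $\epsilon'$ around finitely many good points cover $\{\|x\|_\infty=1\}$.

Let $\xi\in a_\ell^\perp$ be one of these points. Choose $y$ with $a_\ell\cdot y=1$, and put $h_s=v_s\cdot\xi\neq0$. For fixed $t$, as $\tau\to0$,
$$\tau^{-1}G(\xi+\tau ty)\to\beta(t):=\sum_S(-1)^{\mu-|S|}\sigma\Big(t+\sum_{s\in S}h_s\Big).$$
The function $\beta$ is nonzero, since its leftmost kink comes only from $S=\{s:h_s>0\}$. A second difference of $\sigma$ has compact support, and $\mu\ge3$, so $\int\beta=0$. Hence $\beta$ takes both signs.

For small $\tau$, each of the finitely many $\xi$ therefore has points $\xi_\pm$ within distance $\epsilon-\epsilon'$ such that $\pm G(\xi_\pm)>0$. Choose $A'$ so large that $\pm f(\xi_\pm)\ge A$ at all of them. Statement 3 follows by positive homogeneity. $\square$

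### A.2 An Entropy Inequality for Generic Projections

In this subsection $F$ is a field of characteristic zero. The vectors $x_i\in F^d$, indexed by a finite set $I$, have coordinates that are algebraically independent over $\mathbb Q$.

**Lemma A.1.** *Let $V\subset F^d$ be a $\mathbb Q$-subspace of finite dimension $r\ge1$, and let $L_i=\{v\in V:v\cdot x_i=0\}$. Then*
$$\sum_{i\in I}\dim L_i\le2r\ln(2^{d+1}r).$$

**Proof.** Let $\rho=\sum_i\dim L_i/r$. Passing to a subspace, we may assume that no nonzero subspace of $V$ has a larger ratio. Let $y_1,\dots,y_d$ be vectors of new indeterminates, and let $\Omega$ be the field generated over $\mathbb Q$ by the coordinates of all the $x_i$ and $y_j$.

Every $\Omega$-subspace $U\subset\operatorname{Hom}_{\mathbb Q}(V,\Omega)$ satisfies
$$\sum_i\dim(U|_{L_i})\ge\rho\dim U. \tag{1}$$
Indeed, suppose first that $U$ has a rational basis, and let $V'\subset V$ be its annihilator. The left side is $\sum_i[\dim L_i-\dim(L_i\cap V')]\ge\rho(r-\dim V')$. For general $U$, substitute rational numbers for the indeterminates so that a basis of $U$ stays defined and independent. The ranks on the left can only decrease, so (1) holds.

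For $S\subset I$ and $0\le j\le d$, let $K_j(S)$ be the $\Omega$-space of $\mathbb Q$-linear maps $\varphi:V\to\Omega^d$ such that
$$\varphi(v)\cdot x_i=0\quad(i\in S,\ v\in L_i),\qquad \varphi(v)\cdot y_a=0\quad(a\le j,\ v\in V).$$
Write $t_j(S)=\dim K_j(S)$. Then $t_j(\emptyset)=r(d-j)$ and $t_d(S)=0$. Also $t_0(I)\ge1$, because the inclusion $V\subset F^d$ is a nonzero solution over $F$ of the same linear system.

For $j<d$, let $U_j(S)=\{\varphi(\cdot)\cdot y_{j+1}:\varphi\in K_j(S)\}$. This space has dimension $t_j(S)-t_{j+1}(S)$, and it shrinks as $S$ grows.

If $i\notin S$, the automorphism of $\Omega$ that swaps $x_i$ and $y_{j+1}$ preserves the equations of $K_j(S)$. Consequently
$$t_j(S)-t_j(S\cup\{i\})=\dim\big(U_j(S)|_{L_i}\big).$$
Put $\Psi(S)=\sum_{j<d}2^jt_j(S)$. Apply the last identity to $S\setminus\{i\}$, use $U_j(S)\subset U_j(S\setminus\{i\})$, and then apply (1). For every $S$ this gives
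$$\sum_{i\in I}\big[\Psi(S\setminus\{i\})-\Psi(S\cup\{i\})\big]\ge\rho\sum_{j<d}2^j\big(t_j(S)-t_{j+1}(S)\big)\ge\frac\rho2\Psi(S).$$

Let $\psi(p)=\mathbb E\,\Psi(S)$, where $S$ contains each index independently with probability $p$. By the Margulis–Russo formula, the expectation of the left side is $-\psi'(p)$. Hence
$$1\le\psi(1)\le e^{-\rho/2}\psi(0)\le e^{-\rho/2}\,2^{d+1}r.\qquad\square$$

We use Theorem 1.3 of [15]. Let $\phi_i:\Gamma\to\Gamma_i$ be homomorphisms of finitely generated abelian groups, with $\Gamma$ torsion-free, and let $s_i\in[0,1]$. Suppose that $\operatorname{rank}\Gamma'\le\sum_is_i\operatorname{rank}\phi_i(\Gamma')$ for every subgroup $\Gamma'$. Then, for nonnegative functions $g_i$,
$$\sum_{v\in\Gamma}\prod_ig_i(\phi_i v)\le\prod_i\|g_i\|_{1/s_i}.$$
Let $X$ be a finitely supported random element of $\Gamma$, and let $p_i$ be the law of $\phi_iX$. Taking $g_i=p_i^{s_i}$ and applying Gibbs' inequality gives $H(X)\le\sum_is_iH(\phi_iX)$.

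**Lemma A.2.** *If a random vector $X\in F^d$ takes at most $2^{d+1}$ values, then for every $\ell\ge1$,*
$$\sum_{(i_1,\dots,i_\ell)\in I^\ell}H(X\mid X\cdot x_{i_1},\dots,X\cdot x_{i_\ell})\le(5d)^\ell H(X).$$

**Proof.** Let $\ell=1$. The claim is trivial if $|I|\le5d$. Otherwise let $\Gamma$ be the group generated by the values of $X$, and let $\phi_i(v)=v\cdot x_i$.

A subgroup $\Gamma'$ has rank $r\le2^{d+1}$, and $2\ln(2^{2d+2})\le5d$. So Lemma A.1 gives $\sum_i\operatorname{rank}\phi_i(\Gamma')\ge(|I|-5d)r$. With $s_i=1/(|I|-5d)$ we obtain $\sum_iH(X\cdot x_i)\ge(|I|-5d)H(X)$, which is the claim.

For larger $\ell$, apply the case $\ell=1$ to the conditional laws of $X$ and use induction. $\square$

### A.3 Proof of Theorem 4.2

Using $\sigma(t)=(t+|t|)/2$, write
$$f(x)-f^T(x)=\theta\cdot x+\sum_{u\in W}c_u|u\cdot x|.$$
Here the vectors in $W$ are nonzero and pairwise non-parallel, all $c_u$ are nonzero, and $N:=|W|\le2w\le2^{d+1}$. If $W$ is empty, then $\theta=0$ because the sample spans $\mathbb R^d$. We assume $N\ge1$ and derive a contradiction.

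The plan is as follows. The cancellations between units define many edges on $W$. We move most sample points algebraically to a few fixed vectors, and show that the edges force a large loss of entropy under projections. Lemma A.2, applied to the points that were not moved, shows that the loss cannot be so large.

#### Step 1: Every kink has a partner

**Lemma A.3.** *Suppose $u\in W$ takes both signs on a set of at most $k$ sample points, with span $E$. Then some $u'\in W\setminus\{u\}$ restricts to a nonzero multiple of $u$ on $E$.*

**Proof.** The positive combinations of these points form an open cone in $E$. The function $f-f^T$ vanishes on this cone by homogeneity, and $u^\perp$ meets it. Choose a point of the intersection that avoids $u'^\perp$ for every $u'$ whose restriction to $E$ is not a multiple of that of $u$.

Near this point in $E$, the function is a linear function plus $\big(\sum c_{u'}|\lambda_{u'}|\big)|u\cdot x|$. The sum runs over all $u'$ with $u'|_E=\lambda_{u'}u|_E$, and it must vanish. Since $u$ contributes $c_u\ne0$, there is another nonzero term. $\square$

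Split the sample indices into $I$ and $J$, with $|I|=\lfloor n/8\rfloor\ge n/10$. Relabel so that $J=\{1,\dots,t\}$.

For $\mathbf i=(i_1,\dots,i_{k-1})\in I^{k-1}$ and $j\in J$, consider the $u\in W$ with $(u\cdot x_{i_1})(u\cdot x_j)<0$. Group them by proportionality on the span of $x_{i_1},\dots,x_{i_{k-1}},x_j$. By Lemma A.3, each group has at least two elements. Fix a cyclic permutation $\pi$ of each group, and call each pair $(u,\pi(u))$ an *edge with label* $(\mathbf i,j)$. Each element of $W$ lies in at most two edges with a given label.

Put $\Lambda=N|I|^{k-1}n$. Each $u$ is orthogonal to fewer than $d$ of the $x_i$. For every other choice of $i_1$, balance gives at least $n/8$ indices $j\in J$ of opposite sign. The number of edges therefore lies between $\Lambda/16$ and $\Lambda$.

#### Step 2: Specializing the points in $J$

Let $m=512d$. Fix *anchors* $z_1,\dots,z_m\in\mathbb Q^d$, any $d$ of which are linearly independent. Let $K$ be the field generated by the coordinates of the sample and of $W$.

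Given a sequence $b(1),\dots,b(t)\in[m]$, we construct valuation rings
$$K=O_0\supset O_1\supset\dots\supset O_t$$
of $K$, each containing $\mathbb Q$ and the sample coordinates. Write $F_s$ for the residue field of $O_s$, and use bars for residues. The rings will have these properties:

- At stage $s$, $\bar x_j=z_{b(j)}$ for all $j\le s$.
- At stage $s$, the residues of the coordinates of all other sample points are algebraically independent over $\mathbb Q$.
- The ring $O_s$ depends only on $b(1),\dots,b(s)$.

We use Chevalley's theorem [17, Theorem 3.1.1]. If $R$ is a subring of a field and $\mathfrak p$ is a prime ideal of $R$, then the field has a valuation ring containing $R$ whose maximal ideal meets $R$ in $\mathfrak p$.

Given $O_{s-1}$, let $F'\subset F_{s-1}$ be generated by the residues of the coordinates of the sample points other than $x_1,\dots,x_s$. Apply the theorem in $F_{s-1}$ to the polynomial ring $F'[\bar x_s]$ and the kernel of evaluation at $\bar x_s=z_{b(s)}$. Let $O_s$ be the preimage in $O_{s-1}$ of the resulting ring. It is a valuation ring of $K$, and $F'$ embeds in $F_s$, so the three properties hold. The maximal ideals satisfy $\mathfrak m_{s-1}\subset\mathfrak m_s$.

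Steps 3 and 4 hold for every choice of the $b(j)$. We make the choice in Step 5.

#### Step 3: Trees and ties

Let $|\cdot|_s$ be the multiplicative valuation of $O_s$, and let $\|\cdot\|_s$ be the maximum over coordinates. A vector is *normalized* at stage $s$ if its norm is $1$. It is then also normalized at all earlier stages. For $u\in W$, the symbol $\bar u$ denotes the residue of a normalized multiple.

For normalized $u,u'$, put $\operatorname{dist}_s(u,u')=\|u\wedge u'\|_s$. This is an ultrametric on $W$. Indeed, for $\gamma<1$, the distance is at most $\gamma$ exactly when $\|u'-\lambda u\|_s\le\gamma$ for some unit $\lambda$, and this is an equivalence relation.

The balls form a tree $\mathcal T_s$ of subsets of $W$, with root $W$ and singleton leaves. Since $\operatorname{dist}_{s-1}$ is a nondecreasing function of $\operatorname{dist}_s$, we have $\mathcal T_{s-1}\subset\mathcal T_s$. A *node* is a ball with at least two elements. Its *children* are the maximal balls properly contained in it.

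Write $(u\wedge u')(y,y')=(u\cdot y)(u'\cdot y')-(u\cdot y')(u'\cdot y)$. Let $\mathcal Y$ be a list of sample points and anchors. Distinct $u,u'\in W$ are *$\mathcal Y$-tied at stage $s$* if a normalized multiple $\omega$ of $u\wedge u'$ satisfies $\bar\omega(\bar y,\bar y')=0$ for all $y,y'\in\mathcal Y$. We need three facts.

**(T1)** A pair tied at stage $s-1$ is tied at stage $s$, because $\mathfrak m_{s-1}\subset\mathfrak m_s$.

**(T2)** An edge with label $(\mathbf i,j)$ is $(x_{i_1},\dots,x_{i_{k-1}},x_j)$-tied at every stage, because the relevant minors are exactly zero.

**(T3)** If $\bar u\cdot\bar y\ne0$, then $u,u'$ are $(y,z_b)$-tied for fewer than $d$ anchors $z_b$. To see this, note that $\bar u\wedge\bar\omega=0$. So $\bar\omega=\bar u\wedge\Delta$ for some $\Delta\ne0$, which we can take orthogonal to $\bar y$. A tie then forces $\Delta\cdot z_b=0$.

Let $W_b$ be the set of $u\in W$ with $\bar u\cdot z_b\ne0$ at the final stage $t$. Each $u$ lies outside $W_b$ for fewer than $d$ values of $b$.

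For fixed $b$, scale the elements of $W_b$ so that $u\cdot z_b=1$. They are then normalized at every stage, and $(u\wedge u')(z_b,y)=(u'-u)\cdot y$. It follows that $\operatorname{dist}_s(u,u')=\|u'-u\|_s$ on $W_b$.

For a node $B\in\mathcal T_s$ that meets $W_b$, choose $u_B\in B\cap W_b$ and $\lambda_B\in K$ with $|\lambda_B|_s=\operatorname{diam}_sB$. Define
$$X_B(u)=\overline{(u-u_B)/\lambda_B}\in F_s^d,\qquad u\in B\cap W_b .$$
Two elements have the same value of $X_B$ exactly when they lie in the same child. For elements in different children, we may take $\bar\omega=\bar u\wedge(X_B(u')-X_B(u))$.

Put $\mathcal Y(\mathbf i,b)=(x_{i_1},\dots,x_{i_{k-1}},z_b)$. By the formula for $\bar\omega$, elements in different children are $\mathcal Y(\mathbf i,b)$-tied exactly when they have the same value of
$$Y_B=(X_B\cdot\bar x_{i_1},\dots,X_B\cdot\bar x_{i_{k-1}}).$$

With $u$ uniform on $B\cap W_b$ and $n_B=|B\cap W_b|$, define the potential
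$$E_s(\mathbf i,b)=\sum_{\text{nodes }B\in\mathcal T_s}n_B\,H(X_B\mid Y_B)\ge0 .$$
The chain rule gives $\sum_Bn_BH(X_B)=|W_b|\ln|W_b|\le N\ln N$. Lemma A.2, applied in $F_t$ at each node, therefore gives
$$\sum_{\mathbf i\in I^{k-1}}E_t(\mathbf i,b)\le(5d)^{k-1}N\ln N. \tag{2}$$

#### Step 4: A new tie raises the potential or splits the tree

For a node $B\in\mathcal T_s$, let $B^-$ be the smallest member of $\mathcal T_{s-1}$ that contains it. Call the children of $B^-$ in $\mathcal T_{s-1}$ *atoms*. Every child of $B$ is a union of atoms.

For a child $C$ of $B$, let $r_C$ be $|C|$ minus the size of the largest atom in $C$. Put
$$P_B=|B|-\max_C|C|,\qquad R_B=\sum_Cr_C,\qquad S_s=\sum_{\text{nodes }B\in\mathcal T_s}\min(P_B,R_B).$$

**Lemma A.4.** $\sum_{s=1}^tS_s\le3N\ln N$.

**Proof.** Let $g(p)=p\ln(e/p)$, which is increasing on $[0,1]$ and satisfies $g(p)\ge p$. For any tree of subsets of $W$ with root $W$ and singleton leaves, put
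$$\Theta=\sum_{\text{nodes }B}|B|\,g(P_B/|B|),$$
with $P_B$ computed in that tree. For $p=P_B/|B|$, the entropy of the child containing a uniform element of $B$ is at least $p$ and at least $p\ln(1/p)$. The chain rule gives $0\le\Theta\le2N\ln N$.

Transform $\mathcal T_{s-1}$ into $\mathcal T_s$ by processing the nodes of $\mathcal T_s$, parents before children. When $B$ is processed, its current children are atoms, and we insert its children from $\mathcal T_s$. Let $C_0$ be the largest of these, and set
$$a=P_B/|B|,\qquad\beta=r_{C_0}/|C_0|,\qquad\beta'=(1-a)\beta=r_{C_0}/|B| .$$

Before the insertion, $B$ contributes at most $|B|\,g(a+\beta')$ to $\Theta$. Afterwards, $B$ and $C_0$ contribute $|B|[g(a)+(1-a)g(\beta)]$, and every other inserted child $C$ contributes at least $r_C$. Since $a+\beta'\ge\beta$,
$$g(a)+(1-a)g(\beta)-g(a+\beta')=a\ln\frac{a+\beta'}a+\beta'\ln\frac{a+\beta'}\beta\ge(\ln2)\min(a,\beta'),$$
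where the second term is read as zero if $\beta=0$.

So $\Theta$ increases by at least $(\ln2)\min(P_B,R_B)$. Sum over all nodes and stages, and use $2/\ln2<3$. $\square$

**Lemma A.5.** *Fix $\mathbf i$, $b$ and $s\ge1$. Then $E_s(\mathbf i,b)\ge E_{s-1}(\mathbf i,b)$. Moreover, let $\mathcal E$ be a set of ordered pairs in $W_b$, with each element in at most two pairs. If every pair is $\mathcal Y(\mathbf i,b)$-tied at stage $s$ but not at stage $s-1$, then*
$$|\mathcal E|\le24\big(E_s(\mathbf i,b)-E_{s-1}(\mathbf i,b)\big)+4S_s .$$

**Proof.** Fix a node $B_0\in\mathcal T_{s-1}$ that meets $W_b$. Let $X^-$ and $Y^-$ be its stage-$(s-1)$ variables. Thus $X^-$ records the atom, and $Y^-$ is a function of the atom.

The nodes $B\in\mathcal T_s$ with $B^-=B_0$ form a tree whose leaves are the atoms. Applying the chain rule along this tree gives
$$n_{B_0}H(X^-)=\sum_Bn_BH(X_B),\qquad n_{B_0}H(Y^-)=\sum_Bn_B\,\mathrm{MI}(Y^-;X_B).$$
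Each term on the right is computed with $u$ uniform on $B\cap W_b$.

On $B\cap W_b$, the variable $Y_B$ is a function of $X_B$. It is also a function of $Y^-$. Indeed, two elements in different children lie in different atoms. If they have the same $Y^-$, they are tied at stage $s-1$, and hence at stage $s$ by (T1). Therefore
$$\mathrm{MI}(Y^-;X_B)=H(Y_B)+\mathrm{MI}(Y^-;X_B\mid Y_B).$$
Subtracting the two chain rules and summing over $B_0$, we obtain
$$E_s(\mathbf i,b)-E_{s-1}(\mathbf i,b)=\sum_{\text{nodes }B\in\mathcal T_s}n_B\,\mathrm{MI}(Y^-;X_B\mid Y_B)\ge0. \tag{3}$$

Assign each pair in $\mathcal E$ to the smallest $B\in\mathcal T_s$ that contains it. Its endpoints lie in the same fiber $Q$ of $Y_B$, and they differ in both $X_B$ and $Y^-$. For $u$ uniform on $Q$, define:

- $p$, the probability that $X_B$ differs from its most likely value;
- $q$, the probability that $Y^-$ differs from its most likely value;
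- $\zeta$, the error probability of the best predictor of $Y^-$ from $X_B$;
- $\iota=\mathrm{MI}(Y^-;X_B)$.

Every pair in $Q$ has an endpoint in each of the first two events. So $Q$ contains at most $2|Q|\min(p,q)$ pairs.

We claim that $q\le2\zeta+12\iota$. Suppose $\zeta<q/2$, as the claim is otherwise clear. Under the product of the two marginals, the same predictor errs with some probability $\tilde q\ge q$. Data processing and the Hellinger lower bound on KL divergence give
$$\iota\ge(\sqrt{\tilde q}-\sqrt\zeta)^2\ge(1-2^{-1/2})^2q\ge q/12 .$$
This proves the claim. Hence $Q$ contains at most $24|Q|\iota+4|Q|\min(p,\zeta)$ pairs.

Now sum over the fibers $Q$ of $B$. Guessing the largest child of $B$ shows that $\sum_Q|Q|p\le P_B$. Predicting $Y^-$ by its value on the largest atom of each child, or arbitrarily if that atom misses $W_b$, shows that $\sum_Q|Q|\zeta\le R_B$. Summing over $B$ and using (3) proves the lemma. $\square$

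#### Step 5: Choosing the anchors and counting

We choose $b(1),\dots,b(t)$ in order and discard three kinds of edges.

*Degenerate edges.* Discard an edge $(u,u')$ with label $(\mathbf i,j)$ if $\bar u\cdot\bar x_{i_1}=0$ at stage $j-1$. At every stage, any $d$ of the vectors $\bar x_i$ with $i\in I$ are linearly independent. So at most $(d/|I|)\Lambda\le\Lambda/64$ edges are discarded.

*Edges that are already tied.* By (T3), every other edge with label $(\mathbf i,j)$ is $\mathcal Y(\mathbf i,b)$-tied at stage $j-1$ for fewer than $d$ values of $b$. At least $m/2$ anchors have so far been used at most $2n/m$ times. Among them, choose $b(j)$ so that at most a $2d/m$ fraction of these edges, over all $\mathbf i$, are tied at stage $j-1$. Discard the tied ones. Over all $j$, this discards at most $(2d/m)\Lambda$ edges.

*Edges outside the chart.* Once all choices are made, discard every edge with label $(\mathbf i,j)$ that has an endpoint outside $W_{b(j)}$. Each anchor has been used at most $2n/m+1\le3n/m$ times. So each $u$ lies outside $W_{b(j)}$ for at most $3nd/m$ indices $j$. This discards at most $(6d/m)\Lambda$ edges.

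Since $8d/m=1/64$, at least $\Lambda/16-\Lambda/32=\Lambda/32$ edges remain.

A remaining edge with label $(\mathbf i,j)$ is not $\mathcal Y(\mathbf i,b(j))$-tied at stage $j-1$. It is so tied at stage $j$, by (T2) and $\bar x_j=z_{b(j)}$. Apply Lemma A.5 to each label. Each sequence $E_s(\mathbf i,b)$ is nonnegative and nondecreasing, so any collection of its increments sums to at most $E_t(\mathbf i,b)$. With Lemma A.4 and (2), we get
$$\frac\Lambda{32}\le24\sum_{b=1}^m\sum_{\mathbf i}E_t(\mathbf i,b)+4|I|^{k-1}\sum_jS_j\le\Big(24m(5d)^{k-1}+12|I|^{k-1}\Big)N\ln N .$$

Divide by $N|I|^{k-1}$. Since $\ln N\le(d+1)\ln2\le d$, we have $12\ln N\le n/64$. Using $|I|\ge n/10$,
$$\frac n{64}\le12288\,d\,\Big(\frac{50d}n\Big)^{k-1}\ln N .$$
As $\ln N\le\ln(2w)\le1.39\log_2w$, it follows that
$$\Big(\frac n{50d}\Big)^k\le15729\ln N<22000\log_2w .$$
The hypothesis on $n$ makes the left side at least $160^k\log_2w\ge25600\log_2w$. This contradiction proves the theorem. $\square$

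### A.4 Proofs of Corollary 4.3 and Proposition 4.4

**Proof of Corollary 4.3.** There are countably many nonzero rational polynomials, and each vanishes on a null set. So the sample is almost surely generic, and in particular its points are nonzero. The first claim now follows from Theorem 4.1.

Open halfspaces through the origin have VC dimension $d$. By uniform convergence, if $n\ge Cd$, then with probability at least $1-2e^{-cn}$ their empirical masses are all within $1/12$ of their true masses. The sample is then balanced, and Theorem 4.2 gives the second claim. $\square$

**Proof of Proposition 4.4.** Choose linearly independent $a_0,\dots,a_k\in\mathbb R^d$ such that $x\mapsto(a_1\cdot x,\dots,a_k\cdot x)$ is injective on the span of every set of at most $k$ sample points. Almost every choice works.

On each of these finitely many spans, $\sum_{r=1}^k|a_r\cdot x|$ is a norm. Hence it is at least $\tau|a_0\cdot x|$ on all of them, for some $\tau>0$. The function
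$$\sigma\Big(\tau|a_0\cdot x|-\sum_{r=1}^k|a_r\cdot x|\Big)$$
therefore vanishes on $\mathcal M_k$. It is positive at any $x$ orthogonal to $a_1,\dots,a_k$ but not to $a_0$. Writing $|t|=\sigma(t)+\sigma(-t)$ gives the stated widths. $\square$
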